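# Large Deviations of the Number of Minima of a Gaussian Landscape at the Glass Transition Point and the Exponent Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle in an $N$-dimensional isotropic Gaussian potential with parabolic confinement $\mu$ has a zero-temperature glass transition at $\mu=\mu_c$, where the mean number of minima is of order one. We ask how likely a sample at that point is to be glassy all the same. For every smooth decaying covariance admissible in all dimensions, we prove that the probability of at least $e^{Ns}$ minima is $\exp\{-N[6s+O(s^{4/3})]\}$, when $N\to\infty$ first and $s$ is small. On this exponential scale the number of minima therefore has a power-law tail with the universal exponent 6. The same exponent holds for $|\mu/\mu_c-1|^3\ll s\ll1$. It follows that each moment of order $p>6$ remains exponentially large on an interval inside the simple phase. Under an explicit short-range condition, the moments of order $p\le6$ are subexponential for all $\mu\ge\mu_c$.

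---

The number of local minima is the most direct measure of the ruggedness of a high-dimensional random function. Most of what is known about it comes from the Kac–Rice formula [1,2], which for isotropic Gaussian fields reduces its mean to an average over the Gaussian Orthogonal Ensemble (GOE) [3–5]. Second moments of such counts have been controlled in spherical spin glasses [6]. Higher moments have been evaluated within a replica-symmetric ansatz, as a route to typical values [7,8]. Much less is known about samples in which the number of minima is far from typical.

We study such samples for the landscape
$$\mathcal H(x)=\frac\mu2|x|^2+V(x),\qquad \langle V(x)V(x')\rangle=Nf\Big(\frac{|x-x'|^2}{2N}\Big),\tag{1}$$
where $x\in\mathbb R^N$, $\mu>0$, and $V$ is a centred Gaussian field. We assume throughout that
$$f(q)=\int_{(0,\infty)}e^{-yq}\,\sigma(dy),\tag{2}$$
where $\sigma\neq0$ is a finite positive measure with all moments finite. By Schoenberg's theorem, these are the nonzero smooth decaying functions that define a covariance in every dimension.

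Let $\mathcal N$ be the number of local minima of $\mathcal H$, and put $\mu_c=\sqrt{f''(0)}$ and $\mu/\mu_c=1+\kappa$. For $\kappa<0$ the mean $\langle\mathcal N\rangle$ grows exponentially at the rate [9,10]
$$\Sigma(\kappa)=\kappa-\kappa^2/2-\ln(1+\kappa)=O(|\kappa|^3).$$
Fyodorov and Nadal [11] found that $\langle\mathcal N\rangle\to1$ for every $\kappa>0$. They also found that in the window $\kappa=O(N^{-1/3})$ the mean has a finite limit governed by the Tracy–Widom distribution; see also [12,13]. At the transition, Markov's inequality thus gives $\mathbb P(\mathcal N\ge n)\le C/n$. We are not aware of a better exponent in the literature.

This Letter determines the true exponent for $n=e^{Ns}$ with $s$ small.

**Theorem 1.** *Assume (2). There are $c,C>0$, depending only on $f$, with the following property. Let $0<s\le c^3$, and let $\mu=\mu_N$ satisfy $\mu_N/\mu_c\to1+\kappa$ with $|\kappa|\le cs^{1/3}$. Then*
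$$\limsup_{N\to\infty}\Big|\frac1N\ln\mathbb P\big(\mathcal N\ge e^{Ns}\big)+6s\Big|\le C\big(s^{4/3}+|\kappa|s^{2/3}\big).$$

The case $\kappa=0$ covers the whole Tracy–Widom window. The exponent also decides which moments have their transition at $\mu_c$.

**Theorem 2.** *Assume (2).*

*(i) For every real $p>6$ there is $\mu_p>\mu_c$ such that $\liminf N^{-1}\ln\langle\mathcal N^p\rangle>0$ for $\mu_c\le\mu<\mu_p$.*

*(ii) Suppose in addition that*
$$f''(0)f''(q)\le\Big(\frac{f'(q)-f'(0)}q\Big)^2\quad\text{for all }q>0.\tag{3}$$
*Then $N^{-1}\ln\langle\mathcal N^p\rangle\to0$ for all $0\le p\le6$ and $\mu\ge\mu_c$.*

Condition (3) holds for $f=e^{-q}$ and for $f=(1+q)^{-g}$ with $g>0$. In both cases it follows from the monotonicity of $\sinh y/y$.

We first count $k$-tuples of minima that form a small regular simplex. Their growth rate changes sign at $k=6$. Ramsey's theorem then shows that regular simplices control all integer moments, which gives the upper bounds. This is a counterpart of the replica symmetry of integer moments of partition functions [14]. For the lower bound we plant six minima and shrink their simplex, until the total number of minima passes through the prescribed value.

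We begin by fixing units. Take $\mu_c=1$ and pass to
$$h(x)=\mathcal H(\sqrt Nx)/N=\tfrac\mu2|x|^2+v(x).$$
Call $q=|x-x'|^2/2$ the *separation* of two points. We adjoin to $v$ a jointly Gaussian field $t$, so that
$$N\langle v(x)v(x')\rangle=f(q),\quad N\langle v(x)t(x')\rangle=f'(q),\quad N\langle t(x)t(x')\rangle=f''(q).$$
For $f=e^{-yq}$ one takes $t=-yv$, and (2) gives the general case by superposition. The spectral measure of $e^{-yq}$ has full support. Hence the values of $t$ and $\nabla v$ at distinct points have a nondegenerate joint law.

Almost surely all stationary points of $h$ are nondegenerate and $\mathcal N\ge1$. Constants $C$ may change from line to line. They depend only on $f$ and on a compact range for $\mu$. In limiting formulas, $\mu=1+\kappa$ denotes the limit of $\mu_N$.

Let $M$ be a GOE matrix of size $N-O(1)$ with off-diagonal variance $1/N$. We use the semicircle law, the convergence of the extreme eigenvalues to $\pm2$, the Gaussian tail of $\|M\|$, and the concentration inequality [17]
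$$\mathbb P\big(|\operatorname{tr}\phi(M)-\langle\operatorname{tr}\phi(M)\rangle|\ge y\big)\le2e^{-y^2/(4\,\mathrm{Lip}(\phi)^2)}.\tag{4}$$
We also use the Wegner estimate [18]: the mean number of eigenvalues in any interval of length $r$ is at most $CNr$.

For $z\ge2$ let $\Omega(z)$ be the semicircle average of $\ln(z+\cdot)$. Thus $\Omega(2)=\frac12$ and $\Omega'(z)=G(z)=(z-\sqrt{z^2-4})/2$. For fixed $j$ and $z_N\to z$,
$$\limsup\frac1N\ln\big\|\det(z_N+M)\,1_{z_N+M>0}\big\|_{L^j}\le\begin{cases}\Omega(z),&z\ge2,\\-\infty,&z<2.\end{cases}\tag{5}$$
The first case follows from (4) applied to truncated logarithms. In the second, (4) shows that positivity has probability at most $e^{-cN^2}$. The norm in (5) is always at most $(C_j+|z_N|)^N$.

Now consider $k\ge2$ affinely independent points with separations $\mathbf q=(q_{ij})$, and put $m=k-1$. Place them in a fixed $m$-dimensional subspace $E$, continuously in $\mathbf q$, with $x_1=0$. Let $\mathbb E_{\mathbf q,\mathbf z}$ denote conditioning on
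$$\nabla v(x_i)-\nabla v(0)=-\mu x_i,\qquad t(x_i)=z_i-\mu\qquad(1\le i\le k).\tag{6}$$
Under (6), all the $x_i$ are stationary points of $U(x)=h(x)-\nabla v(0)\cdot x$. Denote their Hessians by $A_i$.

Let $F\ge0$ be a functional of the landscape and the $k$ points, invariant under rigid motions and additive constants. Suppose it vanishes unless $\mathbf q$ lies in a fixed compact set of nondegenerate shapes. The weighted Kac–Rice formula [2] gives
$$\Big\langle\sum_{k\text{-tuples of minima}}F\Big\rangle=\int d\mathbf q\,d\mathbf z\;e^{NW+O(\ln N)}\;\mathbb E_{\mathbf q,\mathbf z}\Big[F(U)\prod_i\det A_i\,1_{A_i>0}\Big],\tag{7}$$
$$W=-\ln\mu+\frac m2+\frac12\ln\frac{\det Q}{\det P}-\max_Y\Big[Y_0-\frac N2\operatorname{Var}Y\Big].$$
Here $Q$ is the Gram matrix of $x_2,\dots,x_k$. The matrix $P/N$ is the covariance of the differences $\partial_ev(x_i)-\partial_ev(0)$, for a unit vector $e\perp E$. The maximum is over
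$$Y=\sum_i\big[\alpha_it(x_i)+\eta_i\cdot\nabla v(x_i)\big],\qquad\eta_i\in E,\quad\sum_i\eta_i=0,$$
and $Y_0$ is the value of $Y$ imposed by (6).

The terms of $W$ arise as follows. By stationarity, integration over the first point removes the condition on its gradient and yields $\mu^{-N}$. The other points have volume element $N^{O(1)}[(2\pi e/N)^m\det Q]^{N/2}d\mathbf q$. The components of (6) orthogonal to $E$ have density $[(2\pi/N)^m\det P]^{-(N-m)/2}$. The remaining components form a Gaussian vector of fixed dimension, and the maximum is the exponent of its density.

Differentiating the covariance, and writing $R_{ij}=\alpha_i+\eta_i\cdot(x_i-x_j)$, we find
$$N\operatorname{Var}Y=\sum_{i,j}\big[f''(q_{ij})R_{ij}R_{ji}-f'(q_{ij})\,\eta_i\cdot\eta_j\big],\tag{8}$$
$$N\langle v(x)Y\rangle=\sum_jf'\big(\tfrac12|x-x_j|^2\big)\big[\alpha_j+\eta_j\cdot(x_j-x)\big].\tag{9}$$
The same calculation shows that, with respect to $E\oplus E^\perp$,
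$$A_i=\begin{pmatrix}A_i^E&B_i^T\\B_i&z_i+M_i\end{pmatrix},\tag{10}$$
where $M_i$ is a GOE matrix independent of $B_i$ and of the variables in (6).

If $A_i>0$, then $\det A_i\le\det A_i^E\det(z_i+M_i)$. The conditional moments of $\det A_i^E$ are polynomially bounded in $\mathbf z$. Put $\Theta=W+\sum_i\Omega(z_i)$. For any compact set $\mathcal S$ of nondegenerate shapes, Hölder's inequality, (5) and Laplace's method give
$$\limsup\frac1N\ln\big\langle\#\{k\text{-tuples of minima with }\mathbf q\in\mathcal S\}\big\rangle\le\max_{\mathbf q\in\mathcal S}\ \sup_{z_i\ge2}\Theta(\mathbf q,\mathbf z).\tag{11}$$
Since $W$ decays quadratically in $\mathbf z$, large $\mathbf z$ do not contribute, and the inner supremum is continuous in $\mathbf q$.

We evaluate (11) for a regular simplex, $q_{ij}=q$. Set
$$\rho=f''(q),\qquad d=\frac{f'(q)-f'(0)}q,\qquad a=1-d,\qquad\tau=\frac{1-\rho}{1+m\rho}.$$
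Because $f''$ is decreasing and convex, $a$ increases with $q$, and
$$\rho\le d,\qquad\tau\le1-\rho\le2a.$$
For small $q$ we have $a\sim|f'''(0)|q/2$ and $1-\rho=2a+O(a^2)$.

For this simplex $P=d\,Q$. If $\bar x$ is its centroid, then $\sum_i(x_i-\bar x)(x_i-\bar x)^T$ equals $q$ times the identity on $E$. Choose $\alpha_i=\alpha$ and $\eta_i=-\beta(x_i-\bar x)/q$, so that $R_{ij}=b:=\alpha-\beta$ for $i\ne j$. By (8),
$$\begin{aligned}\Theta\le{}&-\ln\mu+\frac m2(1-\ln d)+\sum_i\Big[\Omega(z_i)-\alpha z_i+\frac{\alpha^2}2\Big]\\&+\mu(k\alpha-m\beta)+\frac m2\big(k\rho b^2+d\beta^2\big).\end{aligned}\tag{12}$$
When the $z_i$ are equal, the maximizing $Y$ is unique and hence has this symmetric form. In that case the minimum of (12) over $\alpha,\beta$ equals $\Theta$.

Let $\Phi_k(q)$ be the value of $\Theta$ when all $z_i=2$. With $\beta=1+\xi$, the right side of (12) then becomes
$$\Sigma(\kappa)+\tfrac12(\xi+kb+\kappa)^2+\tfrac m2\big[-\ln d-a-2a\xi+(1+d)\xi^2-k(1-\rho)b^2\big].$$
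Its minimum is attained at
$$\xi=\frac{a+\tau\kappa}{2-a-\tau},\qquad b=-\frac{\xi+\kappa}{1+m\rho},\tag{13}$$
and equals
$$\Phi_k(q)=\Sigma(\kappa)+\frac{k-1}2\Big[-\ln(1-a)-a-\tau\kappa^2-\frac{(a+\tau\kappa)^2}{2-a-\tau}\Big].\tag{14}$$
Since $\tau=2a/k+O(a^2)$, the terms of order $a^2$ cancel. For fixed $k$ and small $a,\kappa$,
$$\boxed{\ \Phi_k(q)=\frac{(k-1)(k-6)}{24k}\,a^3+O\big(a^4+|\kappa|a^2+|\kappa|^3\big).\ }\tag{15}$$
This is the origin of the exponent. A cubic law for the two-point complexity near threshold minima of spherical models was found by the replica method in [8].

To allow all $z_i\ge2$, replace each bracket in the sum in (12) by its supremum
$$\omega(\alpha)=\begin{cases}-1-\ln\alpha,&0<\alpha\le1,\\ \frac12-2\alpha+\frac12\alpha^2,&\alpha\ge1.\end{cases}$$
Let $\Phi_k^*(q)$ be the minimum of the resulting expression over $\alpha>0$ and $\beta$. Then $\sup_{z_i\geq 2}\Theta\le\Phi_k^*$.

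For $|\kappa|\le1/16$, the point (13) has $\xi\ge0$, and so
$$\alpha-1=\frac{m\rho\xi-\kappa}{1+m\rho}\ge-|\kappa|.$$
The two branches of $\omega$ agree to second order at $1$. Therefore
$$\Phi_k\le\Phi_k^*\le\Phi_k+Ck|\kappa|^3.\tag{16}$$

We need two more estimates for $|\kappa|\le1/16$. Both use $(a+\tau\kappa)^2\ge(1-4|\kappa|)a^2$. First, (14) and (16) give, uniformly in $k$,
$$\Phi_k^*(q)\le Ck\,(a^3+|\kappa|^3)\qquad(a\le\tfrac12).\tag{17}$$
Second, for $k=2$ the inequality $\rho\le d$ implies
$$\frac1{2-a-\tau}\ge\frac{1+d}{d(3+d)}=\sum_{j\ge0}\Big(\frac13+\frac{4^{-j}}6\Big)a^j.$$
Comparing coefficients in (14) gives $\Phi_2\le\Sigma(\kappa)-a^3/48+2|\kappa|a^2$. Hence
$$\Phi_2^*(q)\le-a^3/100+C|\kappa|^3\qquad\text{for all }q>0.\tag{18}$$

The bound (11) says nothing about minima that nearly coincide, so these need a separate estimate. Its last step uses polynomial approximation and Bézout's theorem in the manner of Yomdin [15]. Finiteness of all moments of critical point counts in fixed dimension was proved in [16]; here we need the dependence on $N$.

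**Lemma 1.** *There is $C$ such that, for every $\gamma\in(0,1)$, all $N\ge N_0(\gamma)$ and all $K\ge1$, the following hold with probability at least $1-e^{-KN}$.*

*(i) All minima lie in $|x|\le CK$, and $\|\nabla^3h\|\le CK$ within distance $1$ of each of them.*

*(ii) For every $\epsilon\le1$, a ball of radius $\epsilon$ centred at a minimum contains at most $e^{KN(C\epsilon+\gamma)}$ minima.*

*Proof.* All estimates below are uniform in $K\ge1$.

*Step 1: bounds valid at every minimum.* By the one-point Kac–Rice formula and Cauchy–Schwarz, the mean number of minima whose position and Hessian lie in a set $\mathcal E$ is at most
$$e^{CN}\,\mathbb P\big(A>0,\ (-\nabla v(0)/\mu,A)\in\mathcal E\big)^{1/2},\qquad A=\mu+t(0)+M.$$
It therefore suffices to exclude sets of probability $e^{-C'KN}$, with $C'$ large. In particular, we may assume that all minima satisfy $|x|\le CK$.

Let $n(r)$ count the eigenvalues of $A$ in $(0,r]$. The Wegner estimate and (4) give $\mathbb P(n(r)>CNr)\le2e^{-r^4N^2/4}$. A union bound over dyadic $r\ge(CK/N)^{1/4}$ lets us assume that, at every minimum,
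$$n(r)\le CN\big(r+(K/N)^{1/4}\big)\qquad(r>0).\tag{19}$$

For very small $r$, suppose that $A>0$ and $n(r)\ge j$. Let $O$ be an $N\times j$ matrix of corresponding orthonormal eigenvectors. Choose a set $I$ of $j$ rows maximizing $|\det O_I|$. By Cramer's rule the entries of $OO_I^{-1}$ are bounded by $1$, so $\|O_I^{-1}\|\le N$. Hence $(A^{-1})_{II}\ge1/(rN^2)$, and all entries of the Schur complement $((A^{-1})_{II})^{-1}$ are bounded by $rN^2$.

Given $t(0)$ and the other blocks, these entries are independent Gaussians, up to symmetry, with variance at least $1/N$. Summing over $I$,
$$\mathbb P(A>0,\ n(r)\ge j)\le N^j(rN^{5/2})^{j(j+1)/2}\le r^{j^2/4}\qquad(r\le N^{-8}).$$
Apply this for each $j\le N$ with $-\ln r=\max(8\ln N,\,C_0KN/j^2)$, where $C_0$ is large. We may then assume that, at every minimum,
$$n(e^{-\ell})^2\le C_0KN/\ell\qquad(\ell\ge8\ln N).\tag{20}$$
In particular, all Hessian eigenvalues at minima exceed $e^{-2C_0KN}$.

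For unit vectors $e$, the process $\partial_e^jv(x)$ has variance at most $C_j/N$. Its increments are bounded in $L^2$ by $C_jN^{-1/2}(|x-x'|+|e-e'|)$. By the Sudakov–Fernique and Borell inequalities [1], we may assume $\|\nabla^jv\|\le C_jK$ on $|x|\le CK+1$, for any fixed finite range of $j$. This proves (i). Write $L=C_3K$.

*Step 2: covering.* Let $x$ be a minimum with Hessian $A$. Two stationary points $y,y'\in B(x,r)$ satisfy $|A(y-y')|\le Lr|y-y'|$. Projection onto the eigenvectors with eigenvalues at most $2Lr$ therefore reduces $|y-y'|$ by at most a factor $2$. By volume comparison, the minima in $B(x,r)$ are covered by $9^{n(2Lr)}$ balls of radius $r/2$ centred at minima.

Iterate from radius $\epsilon$ down to radius $e^{-\theta KN}$. Use (19) at the $O(\ln KN)$ scales with $2Lr\ge N^{-8}$, and (20) at the others. The logarithm of the number of final balls is at most
$$CN\big[K\epsilon+(K/N)^{1/4}\ln(KN)\big]+C\sqrt\theta\,KN.$$
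For small $\theta=\theta(\gamma)$ and large $N$, this is at most $KN(C\epsilon+\gamma/2)$.

*Step 3: the final balls.* It remains to bound the number of minima in $B(x,r)$, with $r=e^{-\theta KN}$, by a constant depending on $\theta$. Write displacements from $x$ as $u+w$. Here $u$ lies in the spectral subspace of $A$ for eigenvalues at most $\sqrt r$, and $w$ lies in its orthogonal complement. By (20), the dimension $J$ of the first subspace is at most $\sqrt{2C_0/\theta}$.

On $|u|,|w|\le2r$ consider the map
$$\Gamma(u,w)=w-A^{-1}\nabla_wh(x+u+w).$$
It vanishes at the origin and has Lipschitz constant at most $3L\sqrt r\le r^{1/3}$. It therefore has a unique fixed point $w(u)$, which is $1$-Lipschitz in $u$. Every minimum in $B(x,r)$ lies on the graph of $w$. If $J=0$, there is only one.

Let $h_D$ be the Taylor polynomial of $h$ at $x$ of degree $D\ge3$. Replacing $h$ by $h_D$ changes $\Gamma$ by at most $r^{D-1}$. Iterating the modified map $D$ times from $w=0$ gives a polynomial $\tilde w(u)$ with $|\tilde w-w|\le r^{D/3}$. Thus $\pi(u)=h_D(x+u+\tilde w(u))$ has degree at most $D^{D+1}$, and
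$$|\pi(u)-h(x+u+w(u))|\le r^{D/4}.$$

If the Hessian at a minimum $y$ is at least $\lambda$, where $\lambda\le L$, Taylor's formula gives
$$h(y')-h(y)\ge\tfrac\lambda3|y'-y|^2\quad\text{and}\quad\nabla h(y')\ne0\qquad\text{for }0<|y'-y|\le\lambda/L.\tag{21}$$
Take $\lambda=e^{-2C_0KN}$. The balls of radius $\lambda/(8L)$ around the $u$-coordinates of the minima are then disjoint. On the boundary of each ball, $h(x+u+w(u))$ exceeds its central value by at least $e^{-7C_0KN}$.

Choose $D\ge32C_0/\theta$. Then $\pi$ has a local minimum inside each of these balls. This remains true after adding a small generic linear form, which by Sard's theorem makes all critical points nondegenerate. By Bézout's theorem there are at most $D^{(D+1)J}$ balls. ∎

Lemma 1 with $\epsilon=\gamma$ gives $\mathcal N\le(CK/\gamma)^Ne^{C\gamma KN}$ with probability at least $1-e^{-KN}$. Taking $\gamma$ small and summing over integers $K$, we obtain for every $p>0$ and all large $N$
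$$\langle\mathcal N^p\rangle\le e^{C_pN}.\tag{22}$$
By Cauchy–Schwarz, an event of probability $e^{-KN}$ thus contributes at most $e^{(C_{2p}-K)N/2}$ to the $p$-th moment.

We can now reduce moments to regular simplices. For $0<q\le\infty$, let $\mathcal N[q]$ be the largest size of a set of minima whose pairwise separations are at most $q$. In particular, $\mathcal N[\infty]=\mathcal N$.

**Lemma 2.** *For every integer $k\ge2$,*
$$\limsup\frac1N\ln\langle\mathcal N[q]^k\rangle\le\max\Big(0,\ \sup_{0<q'\le q}\Phi_k^*(q')\Big).$$

*Proof.* Fix $K>C_{2k}$, so that the exceptional event of Lemma 1 may be discarded. Given $\delta>0$, choose $\epsilon,\gamma$ with $K(C\epsilon+\gamma)\le\delta$. A set realizing $\mathcal N[q]$ has a subset of $n\ge e^{-\delta N}\mathcal N[q]$ points at mutual distances at least $\epsilon$. Their separations lie in a fixed compact interval of $(0,\infty)$.

Divide this interval into finitely many short pieces, and colour each pair of points by the piece containing its separation. By Ramsey's theorem there is $R$, independent of $N$, such that any $R$ points contain a monochromatic $k$-tuple. If $n\ge R$, double counting gives at least $\binom nk/\binom Rk$ such tuples. Hence $n^k\le C'(1+X)$, where $X$ counts the monochromatic $k$-tuples of minima and $C'$ is independent of $N$.

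If the pieces are short enough, these tuples are nondegenerate and close to regular simplices. By (11) and continuity, $\langle X\rangle\le e^{N(\sup\Phi_k^*+\delta)+o(N)}$. Now let $\delta\to0$. ∎

*Proof of Theorem 2(ii).* By Lemma 2 it suffices to show that $\Phi_6^*\le0$. At $\mu=1$ we have $\Phi_6^*=\Phi_6$, by (16). Condition (3) reads $\rho\le d^2$, and so
$$\frac1{2-a-\tau}\ge\frac{1+5d^2}{d(1+d)(1+5d)}=\sum_{j\ge0}\Big[1+\tfrac34\,2^{-j}-\tfrac54\big(\tfrac56\big)^j\Big]a^j.$$
The coefficients equal $\frac12$ and $\frac13$ for $j=0,1$, and exceed $\frac14$ for $j\ge2$. Each is thus at least $1/(j+2)$, and (14) gives $\Phi_6\le0$.

It remains to check that $\Phi_k^*$ is nonincreasing for $\mu\ge1$. It is the minimum of a strictly convex function of $(\alpha,\beta)$, whose minimizer satisfies
$$\mu=-\omega'(\alpha)-m\rho b,\qquad\mu=d\alpha-(d+k\rho)b.$$
Moreover $\partial_\mu\Phi_k^*=\chi-1/\mu$, where $\chi=\alpha+mb$.

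If $b>0$, the second equation gives $\alpha>1$, and the first then gives $\mu<1$. Hence $y=-mb\ge0$, and $\mu\le-\omega'(\alpha)+y$. We may assume $\chi>0$. For $\alpha\le1$ we get $\mu\chi\le(\alpha^{-1}+y)(\alpha-y)\le1$. For $\alpha\ge1$ we get $\mu+\chi\le2$, and again $\mu\chi\le1$. ∎

*Proof of the upper bound in Theorem 1.* Put $\Delta=s^{4/3}+|\kappa|s^{2/3}$, so that $\Delta\le2cs$. Define $q_1$ by $a(q_1)=20s^{1/3}$. By (15) and (16), there is $C_1$ depending only on $f$ such that
$$-C_1\Delta\le\Phi_6(q)\le\Phi_6^*(q)\le C_1\Delta\qquad(0<q\le q_1).\tag{23}$$
For small $c$ and large $N$, Lemma 1(i), (11) and (18) give
$$\mathbb P(\text{two minima have separation}\ge q_1)\le e^{-70Ns}.\tag{24}$$
Outside this event $\mathcal N=\mathcal N[q_1]$. Lemma 2 with $k=6$ and Markov's inequality now yield
$$\limsup\frac1N\ln\mathbb P\big(\mathcal N\ge e^{Ns'}\big)\le-6s'+C_1\Delta\qquad(s\le s'\le2s).\tag{25}$$
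Taking $s'=s$ proves the upper bound. ∎

For the lower bound, define $q_0$ by $a(q_0)=c_0s^{1/3}$. We choose $c_0$ small and then $c\ll c_0$. By Lemma 2 and (17), for every $k$,
$$\mathbb P\big(\mathcal N[5q_0]\ge e^{Ns/10}\big)\le e^{-kNs/20+o(N)}.\tag{26}$$
This probability is therefore superexponentially small.

We next check that six points planted at separation $q\in[q_0,q_1]$ really are minima. Take all $z_i=z>2$. The conditional mean of $v$ is given by (9) with the maximizing $Y$. Differentiate it twice at $x_1$. The scalar term $\sum_jf''(q_{1j})R_{j1}$ is the conditional mean of $t(x_1)$, namely $z-\mu$. So, in probability,
$$A_1^E\to(z-2\rho\beta)\mathbf 1+bf'''(q)\sum_j(x_1-x_j)(x_1-x_j)^T.\tag{27}$$

The rows of $B_1$ are the gradients at $x_1$ of the fields $\partial_ev|_E$, with $e$ in an orthonormal basis of $E^\perp$. These fields are independent. Before conditioning, each row has covariance $\mathbf 1/N$. If $\sum_j\zeta_j=0$, the covariance of the row with $\sum_j\zeta_j\partial_ev(x_j)$ is $\rho\sum_j\zeta_jx_j/N$. The variance of that sum is $d\,|\sum_j\zeta_jx_j|^2/N$.

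After conditioning, the rows are therefore centred, with covariance $(1-\rho^2/d)\mathbf 1/N$. Consequently
$$B_1^T(z+M_1)^{-1}B_1\to G(z)\,(1-\rho^2/d)\,\mathbf 1.$$
Now let $z\downarrow2$, so that (13) applies. Since $|\kappa|\le(c/c_0)a$, we have $b<0$, and the last term of (27) is positive semidefinite. Also
$$\xi=a/2+a^2/3+O(a^3+|\kappa|a).$$
The limiting Schur complement in (10) is thus bounded below by
$$(1-\rho)^2+\frac{\rho^2a}d-2\rho\xi=\frac73a^2+O(a^3+|\kappa|a)>0.\tag{28}$$

By compactness of $[q_0,q_1]$, we can fix $z>2$ so that this Schur complement stays uniformly positive and $\Theta\ge-2C_1\Delta$. Then there is $\lambda\in(0,1)$, independent of $N$ and $q$, such that with conditional probability tending to one
$$A_i\ge\lambda,\qquad\det A_i=e^{N\Omega(z)+o(N)}\qquad(i=1,\dots,6).\tag{29}$$
The conditional means and covariances depend continuously on $(\mathbf q,\mathbf z)$. So (29) holds uniformly over the box $[q,q+N^{-1}]^{15}\times[z,z+N^{-1}]^6$.

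Let $\mathbb Q_q$ be the law of $U$ obtained by choosing $(\mathbf q,\mathbf z)$ uniformly in this box and conditioning on (6). Call a minimum *robust* if its Hessian is at least $\lambda$. Let $\mathcal N_{\rm rob}$ be the number of robust minima. Let $Z_q$ count their six-tuples with all separations in $[q,q+N^{-1}]$.

For any event $F$ invariant under rigid motions and additive constants, (7) and (29) give, for large $N$,
$$\langle Z_q1_F\rangle\ge e^{-3C_1\Delta N}\big(\mathbb Q_q(F)-o(1)\big).$$
In particular,
$$\langle Z_q1_F\rangle\le e^{-4C_1\Delta N}\quad\Longrightarrow\quad\mathbb Q_q(F)\to0.\tag{30}$$

Robust minima survive a small change in the size of the planted simplex.

**Lemma 3.** *There is $\delta>0$, independent of $N$, such that for $q,q'\in[q_0,q_1]$ with $|q-q'|\le\delta$, one can couple $U\sim\mathbb Q_q$ and $U'\sim\mathbb Q_{q'}$ so that $\mathcal N(U')\ge\mathcal N_{\rm rob}(U)$ with probability tending to one.*

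*Proof.* We have $Z_q\le\mathcal N^6$. By Lemma 1(i), (22) and (30), there is $L\ge1$, independent of $q$, for which the following holds with $\mathbb Q_q$-probability tending to one. The set of minima of $U$ has diameter at most $L$, and $\|\nabla^3U\|\le L$ within distance $1$ of it. By (29) this set contains the origin.

By (21), the balls of radius $\lambda/(2L)$ around robust minima are disjoint. On the boundary of each, $U$ exceeds its central value by at least $\lambda^3/(12L^2)$. It therefore suffices to arrange that
$$\sup_{|x|\le L+1}|U(x)-U'(x)|<\lambda^3/(24L^2).\tag{31}$$

Construct both fields by Gaussian regression from one unconditioned pair $(v,t)$. Let $\mathbf y$ consist of the $t(x_i)$ and the $E$-components of the gradient differences in (6). Let $\mathbf y_0$ be its prescribed value. The regression has the form
$$U(x)=h(x)-\nabla v(0)\cdot x+\mathbf g(\mathbf q,x)\cdot(\mathbf y_0-\mathbf y)+\sum_ig_i(\mathbf q,x)\,x^\perp\cdot\nabla v(x_i),$$
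where $x^\perp$ is the component of $x$ orthogonal to $E$. The coefficients $\mathbf g$ and $g_i$ do not depend on $N$. They are continuous functions of $\mathbf q$, of $|x|$, and of the projection of $x$ on $E$.

With probability tending to one, $\mathbf y=o(1)$, and $\nabla v$ and $\nabla^2v$ are bounded by a constant on a fixed ball containing both simplices. The first two terms are common to $U$ and $U'$. Uniform continuity of the others gives (31) for small $\delta$. ∎

*Proof of the lower bound in Theorem 1.* Suppose that, along a subsequence,
$$\mathbb P(\mathcal N\ge e^{Ns})\le e^{-N(6s+10C_1\Delta)}.\tag{32}$$
Take $c$ so small that $4C_1\Delta\le s/3$, and put $s'=s+C_1\Delta$. Along this subsequence, (30) shows that each of the following four events has $\mathbb Q_q$-probability tending to zero.

(a) *The event $\mathcal N<e^{Ns}$, for $q=q_1$.* By (24), $\langle Z_q1_F\rangle\le e^{6Ns-70Ns}$.

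(b) *The event $e^{Ns}\le\mathcal N<e^{Ns'}$, for any $q\in[q_0,q_1]$.* By (32),
$$\langle Z_q1_F\rangle\le e^{6Ns'}e^{-N(6s+10C_1\Delta)}=e^{-4C_1\Delta N}.$$

(c) *The event that $\mathcal N\ge e^{Ns'}$ but $\mathcal N_{\rm rob}<e^{Ns}$, for any $q\in[q_0,q_1]$.* Here $Z_q\le\mathcal N_{\rm rob}^6\le e^{6Ns}$. So (25) gives $\langle Z_q1_F\rangle\le e^{-5C_1\Delta N+o(N)}$.

(d) *The event $\mathcal N\ge e^{Ns}$, for $q=q_0$.* Choosing the first point of a tuple and then the other five shows that $Z_{q_0}\le\mathcal N\cdot\mathcal N[5q_0]^5$. By (22) and (26), up to a superexponentially small term,
$$\langle Z_{q_0}1_F\rangle\le e^{Ns/2}\langle\mathcal N1_F\rangle\le e^{-Ns/2}\langle\mathcal N^2\rangle.$$
Lemma 2 and (18) give $\langle\mathcal N^2\rangle\le e^{C|\kappa|^3N+o(N)}$. For small $c$ the total is at most $e^{-Ns/3}$.

Now go from $q_1$ to $q_0$ in finitely many steps of length at most $\delta$. By (a), at the start $\mathcal N\ge e^{Ns}$ with probability tending to one. Whenever this holds at some $q$, (b) improves it to $\mathcal N\ge e^{Ns'}$, and (c) then gives $\mathcal N_{\rm rob}\ge e^{Ns}$. By Lemma 3, $\mathcal N\ge e^{Ns}$ holds at the next value of $q$, again with probability tending to one.

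The number of steps does not depend on $N$, so the conclusion reaches $q_0$. This contradicts (d). Hence (32) fails for all large $N$, which completes the proof of Theorem 1. ∎

*Proof of Theorem 2(i).* Since $\langle\mathcal N^p\rangle\ge e^{pNs}\,\mathbb P(\mathcal N\ge e^{Ns})$, Theorem 1 gives
$$\liminf\frac1N\ln\langle\mathcal N^p\rangle\ge(p-6)s-C\big(s^{4/3}+|\kappa|s^{2/3}\big).$$
The right side is positive if we take first $s$ and then $|\kappa|$ small enough. ∎

In conclusion, the finite mean found in [11] coexists with a heavy tail. For $n=e^{Ns}$, with $N\to\infty$ and then $s\to0$, a critical sample has at least $n$ minima with probability $n^{-6+o(1)}$, for every covariance of the form (2). By (24) and (26), the minima of such a sample typically form a set of diameter of order $s^{1/6}\sqrt N$ in the original coordinates.

We have not proved that the exponent persists when $n$ grows more slowly than exponentially. The combination $Na^3$ arising from (15) becomes of order one at $a\sim N^{-1/3}$, the scale of the Tracy–Widom window. We therefore conjecture that, in this window, the same law holds throughout the range $1\ll\ln n\ll N$.

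---

[1] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).

[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Ch. 6.

[3] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004).

[4] A. J. Bray and D. S. Dean, Phys. Rev. Lett. **98**, 150201 (2007).

[5] A. Auffinger, G. Ben Arous and J. Černý, Comm. Pure Appl. Math. **66**, 165 (2013).

[6] E. Subag, Ann. Probab. **45**, 3385 (2017); arXiv:1504.02251.

[7] V. Ros, G. Ben Arous, G. Biroli and C. Cammarota, Phys. Rev. X **9**, 011003 (2019).

[8] J. Kent-Dobias, *Arrangement of nearby minima and saddles in the mixed spherical energy landscapes*, arXiv:2306.12779.

[9] Y. V. Fyodorov and I. Williams, J. Stat. Phys. **129**, 1081 (2007).

[10] G. Ben Arous, P. Bourgade and B. McKenna, *Landscape complexity beyond invariance and the elastic manifold*, arXiv:2105.05051.

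[11] Y. V. Fyodorov and C. Nadal, Phys. Rev. Lett. **109**, 167203 (2012); arXiv:1207.6790.

[12] Y. V. Fyodorov, *High-dimensional random fields and random matrix theory*, arXiv:1307.2379.

[13] H. Xu and Q. Zeng, *Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields*, arXiv:2210.15254.

[14] J. L. van Hemmen and R. G. Palmer, J. Phys. A **12**, 563 (1979).

[15] Y. Yomdin, Math. Ann. **264**, 495 (1983).

[16] L. Gass and M. Stecconi, *The number of critical points of a Gaussian field: finiteness of moments*, Probab. Theory Relat. Fields **190** (2024).

[17] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[18] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, Commun. Contemp. Math. **19**, 1750028 (2017).
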